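\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tV}{\tilde V}
\newcommand{\bF}{\bar F}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On two-level dividend and funding strategies\\ under general capital supply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We maximize expected discounted dividends net of funding costs for a compound Poisson surplus, when capital can be bought only from investors who appear at random times. For Poisson investors, a constant price and exponential claims, Strini and Thonhauser showed that a funding level and a dividend barrier suffice. We allow arbitrary arrival times and random prices of at least one, assuming that they are independent of the claims and that the expected discounted number of investors is finite. For exponential claims a two-level strategy, with levels that follow the market information, is always optimal. The same holds for log-convex claim densities with a positive safety loading and bounded prices, provided the franchise value is at least the mean excess of a claim over an explicit level. Conversely, for every non-exponential claim distribution with finite variance and every constant price above one, there are a premium rate, a discount rate and a market with two investors for which no two-level strategy is optimal. Among distributions with finite variance, optimality for all parameters and all markets therefore characterizes exponential claims.
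\end{abstract}

\section{Introduction and first considerations}

\subsection{Overview}

This article concerns an insurer who pays dividends out of a compound Poisson surplus and can raise capital only when an investor turns up. The objective is the expected present value of the dividends less the cost of the capital, both counted until ruin. Strini \& Thonhauser \cite{ST} introduced this problem with Poisson arrivals and a constant price $\phi\geq1$ per unit of capital. For exponential claims they proved that two levels $a\leq b$ describe the optimal behaviour: each investor is asked to fill the surplus up to $a$, and everything above $b$ is paid out.

In practice funding rounds are scheduled, markets close and reopen, and prices move. We ask whether the two-level structure survives this. Our market is an arbitrary sequence of arrival times and prices with an arbitrary flow of information about them. It is independent of the claims and has a finite expected discounted number of investors, but need not be Markovian or stationary. The answer depends on the claim distribution.
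\begin{itemize}
\item For exponential claims, a two-level strategy is optimal in every market. Its levels depend only on the market information (Theorem \ref{thm:main}).
\item The same is true for log-convex claim densities with a positive loading and bounded prices, under one inequality that involves the market only through its highest price. For Pareto claims with finite mean, for example, the inequality holds at all sufficiently small discount rates (Corollary \ref{cor:suff}).
\item For every non-exponential distribution with finite variance and every $\phi>1$, the structure fails for some premium and discount rate in a market with just two investors (Theorem \ref{thm:converse}).
\end{itemize}

Without investors we are in the classical dividend problem of Gerber \cite{Ge}, see also Azcue \& Muler \cite{AM} and Schmidli \cite{Sch}. There a barrier is optimal if the claim density is completely monotone (Loeffen \cite{Lo}) or log-convex (Kyprianou et al.\ \cite{KRS}), or if the tail is log-convex (Loeffen \& Renaud \cite{LR}). By Theorem \ref{thm:converse}, none of these conditions alone guarantees the two-level structure. Permanent access to capital is treated by Kulenko \& Schmidli \cite{KS} and recently, with injections at positive surplus, by Loeffen \& Palmowski \cite{LP} and Xu et al.\ \cite{XXZ}. For Brownian cash flows, Hugonnier et al.\ \cite{HMM} study Poisson investors and Bolton et al.\ \cite{BCW} study switching financing conditions. Zhang et al.\ \cite{ZCY} analyze a given rule of periodic injections.

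Closest in method is Miao \cite{Mi}, who considers renewal claim arrivals without funding. There exponential claims are characterized, among laws with continuous nondecreasing hazard rate, by barrier optimality for all parameters. Like Miao we split the surplus into layers and stop each layer optimally, an idea familiar from Karatzas \& Shreve \cite{KaS} and Baldursson \& Karatzas \cite{BK}. Miao also uses that an exponential claim with parameter $\alpha$ preserves the concavity of $v$ if $v'(0)\leq\alpha v(0)$, and derives this inequality from the fact that the value decreases in time. That fact is lost when a funding round approaches. We use instead that the value is superharmonic, up to the barrier, for the risk process with \emph{zero} safety loading. This property also reaches beyond exponential claims.

After setting up the model, we construct a candidate value and the two levels in Section 2 and verify their optimality in Section 3. Section 4 proves the converse. Section 5 illustrates that a scheduled funding round can push the barrier above the classical one.

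\subsection{Model setup}

Let $S_t=\sum_{i=1}^{N_t}Y_i$ be a compound Poisson process with intensity $\lambda>0$. The claims have distribution function $F$, with $F(0)=0$ and finite mean $\mu$. The premium rate is $c>0$ and the discount rate is $\delta>0$. We write
\[
r=\delta+\lambda,\qquad \gamma=c-\lambda\mu,\qquad \bF=1-F,\qquad \pi(x)=\int_x^\infty\bF(y)\,dy .
\]
Where $\bF(x)>0$, the mean excess of a claim is $m(x)=\pi(x)/\bF(x)$. Its supremum is denoted by $m^*\in(0,\infty]$.

A \emph{market} consists of
\begin{itemize}
\item a filtration $\cG$ that satisfies the usual conditions and is independent of $S$, with $\cG_0$ trivial,
\item $\cG$-stopping times $0\leq Z_1\leq Z_2\leq\dots\leq\infty$, strictly increasing while finite, with $\E\sum_i e^{-\delta Z_i}<\infty$,
\item $\cG_{Z_i}$-measurable prices $\phi_i\in[1,\infty)$.
\end{itemize}
Let $\cF$ be the usual augmentation of the filtration generated by $\cG$ and $S$. By independence, claims and investors almost surely never arrive together. We call both kinds of arrival \emph{events}.

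A strategy $(L,f)$ consists of an $\cF$-adapted, left-continuous, nondecreasing dividend process $L$ with $L_0=0$, and of $\cF_{Z_i}$-measurable funding heights $f_i\geq0$. The surplus and the time of ruin are
\[
X_t=x+ct-S_t-L_t+\sum_{Z_i\leq t}f_i,\qquad X_{0-}=x,\qquad \tau=\inf\{t\geq0: X_t<0\}.
\]
The measure $dL$ puts mass $L_{t+}-L_t$ at $t$. A strategy is admissible if only a claim can cause ruin, that is $X_\tau<0$ on $\{\tau<\infty\}$, and if its expected discounted funding cost is finite.

\subsection{Optimization problem and two-level strategies}

For $x\geq0$ we maximize
\[
J(x;L,f)=\E\Big[\int_{[0,\tau)}e^{-\delta t}dL_t-\sum_{Z_i<\tau}e^{-\delta Z_i}\phi_if_i\Big]
\]
over admissible strategies. A \emph{two-level strategy} is specified by $\cG_{Z_i}$-measurable levels $a_i\geq0$ and a $\cG$-optional process $b\geq0$, none of which depend on $x$. It takes $f_i=(a_i-X_{Z_i-})^+$. If $\eta$ is zero or an event time and $\eta'$ is the next event time, it pays
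\begin{equation}\label{eq:reflect}
L_t-L_\eta=\sup_{\eta\leq s<t}\big(X_\eta+c(s-\eta)-b_s\big)^+,\qquad \eta<t\leq\eta'.
\end{equation}
We call it optimal if it is admissible and maximizes $J$ for every $x\geq0$.

Let $\tV$ be the value function of the classical problem without investors. It is continuous and nondecreasing, obeys the dynamic programming principle, and satisfies $x+c/r\leq\tV(x)\leq x+c/\delta$, see \cite{AM,Sch}. The \emph{franchise value} at price $\phi\geq1$ is
\[
K(\phi)=\sup_{x\geq0}\big\{\tV(x)/\phi-x\big\}.
\]
Thus $\phi K(\phi)$ is the net gain from founding the classical company with capital bought at price $\phi$. Clearly $K$ is nonincreasing.

\begin{lemma}\label{lem:K}
As a function of $\delta$, $K(\phi)$ is continuous and tends to zero as $\delta\to\infty$. If $\gamma>0$, then $\liminf_{\delta\to0}\delta K(\phi)>0$.
\end{lemma}
\begin{proof}
$K(\phi)$ is a supremum of convex functions of $\delta$, and $0\leq K(\phi)\leq c/\delta$. For the last claim start at zero and pay dividends at rate $\gamma/2$. The company then survives forever with a positive probability that does not depend on $\delta$.
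\end{proof}

We write $(u*v)(x)=\int_0^xu(z)v(x-z)\,dz$ and introduce the operators
\[
\cI v(x)=\int_{[0,x]}v(x-y)\,dF(y),\qquad M_\phi v(x)=\sup_{f\geq0}\{v(x+f)-\phi f\},
\]
\begin{equation}\label{eq:A}
\cA v=v-\cI v-\mu v'=v(0)\bF+v'*\bF-\mu v'.
\end{equation}
The discounted generator of the uncontrolled surplus, killed at ruin, is
\begin{equation}\label{eq:gen}
cv'-rv+\lambda\cI v=\gamma v'-\delta v-\lambda\cA v .
\end{equation}
So $\cA v\geq0$ says that $v$ is superharmonic when there is neither loading nor discounting.

\begin{lemma}\label{lem:tangent}
Let $v\geq\tV$ be concave and continuously differentiable with $v'\geq1$. Let $\nu_x$ be the measure on $[0,x]$ with mass $v(0)$ at zero and density $v'(z)-v'(x)$. Then
\begin{equation}\label{eq:Anu}
\cA v(x)=\int\bF(x-z)\,\nu_x(dz)-v'(x)\pi(x).
\end{equation}
Moreover, $\cA v(x)\geq0$ whenever $m(x)\leq\max\{K(v'(x)),\,v(0)/v'(0)\}$.
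\end{lemma}
\begin{proof}
Formula \eqref{eq:Anu} is a rearrangement of \eqref{eq:A}. Write the tangent of $v$ at $x$ as $y\mapsto v'(x)(y+k)$. The total mass of $\nu_x$ is $v'(x)k$, so $\cA v(x)\geq v'(x)\bF(x)(k-m(x))$. The tangent dominates $\tV$, which gives $k\geq K(v'(x))$. Also $k\geq v(0)/v'(x)\geq v(0)/v'(0)$.
\end{proof}

\section{Solution of the optimization problem}

If $\gamma>0$ and $F$ is continuous, the ruin probability $\psi$ of the uncontrolled surplus is continuously differentiable, and we set
\begin{equation}\label{eq:bbar}
\bar b=\frac c\gamma\,\min_{x\geq0}\Big\{x+\frac{c^3}{\gamma\delta^2}\,|\psi'(x)|\Big\}>0 .
\end{equation}
This level will bound the barrier in every market. In Sections 2 and 3 we assume one of the following.
\begin{itemize}
\item[(A)] The claims are exponential.
\item[(B)] The claims have a density that is log-convex on $(0,\infty)$, we have $\gamma>0$, all prices are at most a constant $\bar\phi$, and $K(\bar\phi)\geq m(\bar b)$.
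\end{itemize}

\subsection{A degenerate case}

\begin{lemma}\label{lem:degenerate}
If (A) holds and $c<r\mu$, the two-level strategy with $a_i=0$ and $b=0$ is optimal.
\end{lemma}
\begin{proof}
This strategy earns $v(x)=x+c/r$. Since $(\cI v)'(x)=1-(1-\frac c{r\mu})e^{-x/\mu}\leq1$, we have $\cI v(x)\leq x$, and hence $cv'-rv+\lambda\cI v\leq0$. A dividend lowers $v(X)$ by its amount, and a funding raises it by $f_i\leq\phi_if_i$. Dynkin's formula and $v\geq0$ give $J(x;L,f)\leq v(x)$.
\end{proof}

From now on let $c\geq r\mu$ in case (A). Then $m\equiv\mu\leq c/r\leq K(1)$. In both cases, therefore, the claim density $p$ is log-convex, $\gamma>0$ and
\begin{equation}\label{eq:K1}
K(1)\geq m(\bar b).
\end{equation}

\subsection{An invariant class of functions}

The density $p$ is nonincreasing. Mixtures of log-convex functions are log-convex, so $\bF$ and $\pi$ are log-convex. Hence $p/\bF$ is nonincreasing, $m$ is nondecreasing, $|p'|\bF\geq p^2$ and $p\pi\geq\bF^2$, where $p'$ is the right derivative. It follows that
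\begin{equation}\label{eq:lc}
\frac{|p'(y)|}{\bF(y)}\geq\Big(\frac{p(y)}{\bF(y)}\Big)^2\geq\Big(\frac{p(x)}{\bF(x)}\Big)^2\geq\frac{p(x)}{\pi(x)},\qquad 0<y\leq x .
\end{equation}
We first construct a function that will dominate the marginal value of surplus.

\begin{lemma}\label{lem:w}
There is a function $w\geq0$, continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, which vanishes on $[\bar b,\infty)$ and satisfies
\begin{equation}\label{eq:w}
\lambda\Big(\frac c\delta\,p+(1+w)*p\Big)\leq r(1+w)-cw'\qquad\text{on }(0,\infty).
\end{equation}
\end{lemma}
\begin{proof}
Put $\mathcal Lv=cv'-\lambda v+\lambda v*p$. The function $\Phi=c(1-\psi)/\gamma$ increases from $1$ to $c/\gamma$ and solves $\mathcal L\Phi=0$. Differentiation gives $\mathcal L\Phi'=-\lambda p$. Let $x_*$ minimize $\big(\frac c\delta\Phi'(x)+\frac\delta cx\big)/\Phi(x)$, with minimum $C_0$, and put
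\[
w_0(x)=\frac c\delta\Phi'(x)+\frac\delta c\,x-C_0\Phi(x).
\]
Then $w_0\geq0$ and $w_0(x_*)=0$. From $1\leq\Phi\leq c/\gamma$ we obtain $\gamma x_*/c\leq x+c^2\Phi'(x)/\delta^2$ for all $x$, so $x_*\leq\bar b$. Since $\mathcal L$ maps the identity to a function bounded above by $c$,
\begin{equation}\label{eq:w0}
\mathcal Lw_0+\lambda\frac c\delta\,p\leq\delta .
\end{equation}
Let $w=w_0\one_{[0,x_*]}$. It has the stated smoothness, because $w_0'(x_*)=0$ if $x_*>0$.

By the mean value theorem there are $x_n\downarrow x_*$ with $w_0'(x_n)\geq0$. For $x>x_n$, the monotonicity of $p$ and \eqref{eq:w0} yield
\[
\lambda\Big(w*p+\frac c\delta p\Big)(x)\leq\lambda\Big(w_0*p+\frac c\delta p\Big)(x_n)\leq\delta+\lambda w_0(x_n).
\]
The right side tends to $\delta$. Thus $w$ satisfies \eqref{eq:w0} on all of $(0,\infty)$, and this implies \eqref{eq:w}.
\end{proof}

Put $C=1+\max w$ and, for $h>0$,
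\[
\omega_h(x)=\frac\lambda\delta\big(F(x+h)-F(x)\big)+C\Big(F(h)+\frac{\lambda h}c\Big).
\]
Note that $\omega_h\to0$ uniformly as $h\to0$. Let $\cC$ be the class of all $v\in C^1[0,\infty)$ such that, for $x\geq0$ and $h>0$,
\begin{itemize}
\item[(C1)] $\tV(x)\leq v(x)\leq x+c/\delta$,
\item[(C2)] $1\leq v'(x)\leq1+w(x)$,
\item[(C3)] $0\leq v'(x)-v'(x+h)\leq\omega_h(x)$,
\item[(C4)] $\cA v\geq0$ on $[0,\bar b]$.
\end{itemize}
By the Arzel\`a--Ascoli theorem, applied to the derivatives, $\cC$ is closed under pointwise limits.

\begin{lemma}\label{lem:class}
\begin{itemize}
\item[(i)] Let $v\in\cC$ and $g=\cI v$. Then $g'$ is nonincreasing on $(0,\bar b]$, and on $(0,\infty)$
\begin{equation}\label{eq:gbounds}
\lambda g'\leq r(1+w)-cw',\qquad \lambda\big(g'-g'(\cdot+h)\big)\leq r\omega_h-c\omega_h'.
\end{equation}
\item[(ii)] Let $v\in\cC$ and $\phi\geq1$, with $\phi\leq\bar\phi$ in case (B). Then $M_\phi v\in\cC$. The supremum in $M_\phi v(x)$ is attained at $f=(a-x)^+$, where $a=\min\{y:v'(y)\leq\phi\}$.
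\item[(iii)] $\tV\in\cC$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $g'=v(0)p+v'*p$, which is continuous on $(0,\infty)$. The first bound in \eqref{eq:gbounds} follows from \eqref{eq:w}, and the second from
\[
g'(x)-g'(x+h)\leq\frac c\delta\big(p(x)-p(x+h)\big)+CF(h).
\]
Now fix $0<x<\bar b$. Since $v'(z)\leq v'(x)$ for $z\geq x$,
\[
g'(x+h)\leq\int p(x+h-z)\,\nu_x(dz)+v'(x)F(x+h),
\]
with equality for $h=0$. Fatou's lemma, \eqref{eq:lc} and \eqref{eq:Anu} give
\[
\limsup_{h\downarrow0}\frac{g'(x+h)-g'(x)}h\leq v'(x)p(x)-\int|p'(x-z)|\,\nu_x(dz)\leq-\frac{p(x)}{\pi(x)}\,\cA v(x)\leq0 .
\]
Hence $g'$ is nonincreasing on $(0,\bar b]$.

(ii) Concavity gives the maximizer and $(M_\phi v)'=v'\wedge\phi$. Properties (C1)--(C3) follow. For (C4) we apply Lemma \ref{lem:tangent} to $M_\phi v$. In case (B) its slope is at most $\bar\phi$, and $m(x)\leq K(\bar\phi)$ for $x\leq\bar b$. In case (A) we use $\cA v(0)\geq0$, which gives
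\[
M_\phi v(0)/(M_\phi v)'(0)\geq v(0)/v'(0)\geq\mu=m(x).
\]

(iii) Loeffen \& Renaud \cite{LR} proved that for a log-convex tail the $\delta$-scale function has a log-convex derivative, and that the barrier at the minimizer of this derivative is optimal. Hence $\tV$ is concave and $C^1$ with $\tV'\geq1$. With $\tilde b=\min\{x:\tV'(x)=1\}$ and $\tilde g=\cI\tV$, it satisfies
\begin{equation}\label{eq:classical}
c\tV'=r\tV-\lambda\tilde g\qquad\text{on }[0,\tilde b].
\end{equation}
Suppose that $d=\tV'-1-w$ has a positive maximum $d^*$. It is attained in $[0,\tilde b)$. Differentiating \eqref{eq:classical} and using \eqref{eq:w} gives $cd'\geq rd-\lambda d^*$ on $(0,\tilde b)$. This is positive just to the right of the maximizer, a contradiction. So (C2) holds, and $\tilde b\leq\bar b$.

For $x+h\leq\tilde b$, \eqref{eq:classical} gives $c(\tV'(x)-\tV'(x+h))\leq\lambda\int_x^{x+h}\tilde g'\leq c\,\omega_h(x)$. As $\tV'$ is constant beyond $\tilde b$, (C3) follows. On $[\tilde b,\bar b]$ we have $\cA\tV\geq0$ by Lemma \ref{lem:tangent} and \eqref{eq:K1}. On $[0,\tilde b]$, \eqref{eq:gen} shows that $\lambda\cA\tV=\gamma\tV'-\delta\tV$, which is nonincreasing. This proves (C4).
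\end{proof}

\subsection{The embedded problem up to the next event}

A \emph{field} is a family $V=(V_t(x))$ that is $\cG$-optional in $t$ for every $x$ and almost surely satisfies $V_t\in\cC$ for all $t$. Given a field $V$, we optimize the dividends up to the next event, taking $V$ as the value after that event.

We use the following standard result, see El Karoui \cite{EK} or Kobylanski \& Quenez \cite{KQ}. Let $G$ be a bounded adapted c\`adl\`ag process on $[0,\infty]$ without negative jumps. Then its Snell envelope $\hat G$ has a c\`adl\`ag version. For every stopping time $s$, the time $\rho=\inf\{t\geq s:\hat G_t=G_t\}$ is optimal, and $\hat G$ is a martingale on $[s,\rho]$.

Fix $i$ and write $\zeta=Z_i$, $H=M_{\phi_i}V_\zeta$ and $g_t=\cI V_t$. We set $g_t'=0$ on $(-\infty,0]$, and terms with the factor $e^{-r\zeta}$ vanish if $\zeta=\infty$. The \emph{layer} $y\in\mathbb R$ is the unit of surplus that sits at height $y+ct$ at time $t$. Keeping it until time $t$ earns
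\[
G^y_t=R^y_t+e^{-rt}\one_{\{t<\zeta\}}+e^{-r\zeta}H'\big((y+c\zeta)^+\big)\one_{\{t\geq\zeta\}},\qquad
R^y_t=\int_0^{t\wedge\zeta}\lambda e^{-rs}g_s'(y+cs)\,ds .
\]
This process is bounded, and its only possible jump is nonnegative because $H'\geq1$. By independence, its Snell envelopes in $\cG$ and in $\cF$ coincide. For finite $t\leq\zeta$ with $y+ct\geq0$ we define $u$ by
\[
\hat G^y_t=R^y_t+e^{-rt}u_t(y+ct).
\]
From a time $s\leq\zeta$ with $y+cs\geq0$, the optimal stopping time is
\[
\rho^y(s)=\inf\{t\geq s:u_t(y+ct)=1\}\wedge\zeta .
\]

\begin{lemma}\label{lem:u}
There is a version of $u$ such that, almost surely, every $u_t$ satisfies (C2) and (C3) in place of $v'$, and $t\mapsto u_t$ is right-continuous in the supremum norm.
\end{lemma}
\begin{proof}
We consider only times with $y+ct\geq0$. Immediate stopping gives $u\geq1$. By \eqref{eq:gbounds}, the process $R^y_t+e^{-rt}(1+w(y+ct))$ has nonincreasing paths up to $\zeta$. It dominates $G^y$, so $u\leq1+w$. In particular, an optimally stopped layer is never kept above height $\bar b$.

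On $(0,\bar b]$ both $g_s'$ and $H'$ are nonincreasing. Using $\rho^{y+h}(t)$ for the layer $y$ therefore shows that $u_t(y+ct)\geq u_t(y+h+ct)$. By the second bound in \eqref{eq:gbounds}, the process $R^y_t-R^{y+h}_t+e^{-rt}\omega_h(y+ct)$ is nonincreasing up to $\zeta$. It dominates $G^y-G^{y+h}$, so $u_t(y+ct)-u_t(y+h+ct)\leq\omega_h(y+ct)$.

By right-continuity these inequalities hold simultaneously for all $t$ and all rational $y,h$. Extension by continuity in $y$ gives the required version.
\end{proof}

Define $W_t(0)$ for $t\leq\zeta$ by requiring that $W_\zeta(0)=H(0)$ and that
\begin{equation}\label{eq:W0}
e^{-rt}W_t(0)+\int_0^tce^{-rs}u_s(0)\,ds
\end{equation}
is the c\`adl\`ag $\cG$-martingale with terminal value $e^{-r\zeta}H(0)+\int_0^\zeta ce^{-rs}u_s(0)\,ds$. Put $W_t(x)=W_t(0)+\int_0^xu_t(z)\,dz$, so that $W_\zeta=H$. Carrying this out for each $i$, and with $Z_0=0$, we set
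\[
(TV)_t=W_t\qquad\text{for }Z_{i-1}\leq t<Z_i .
\]

\begin{lemma}\label{lem:step}
Let $\eta$ be a finite $\cF$-stopping time, $\eta'$ the first event time strictly after $\eta$, and $X_\eta\geq0$ an $\cF_\eta$-measurable surplus. Put $\chi=\cI V_{\eta'}$ if $\eta'$ is a claim time, and $\chi=M_{\phi_i}V_{\eta'}$ if $\eta'=Z_i$. For every dividend process that keeps the surplus nonnegative on $[\eta,\eta')$,
\begin{equation}\label{eq:step}
\E\Big[\int_{[\eta,\eta')}e^{-\delta s}dL_s+e^{-\delta\eta'}\chi(X_{\eta'-})\,\Big|\,\cF_\eta\Big]\leq e^{-\delta\eta}(TV)_\eta(X_\eta).
\end{equation}
Equality holds for the rule \eqref{eq:reflect} with $b_t=\min\{x:(TV)_t'(x)=1\}$.
\end{lemma}
\begin{proof}
We work on $\{Z_{i-1}\leq\eta<Z_i\}$. There $\eta'=\vartheta\wedge\zeta$, where $\vartheta$ is the first claim time after $\eta$. On $[\eta,\eta')$ the process $X_s-cs$ is nonincreasing, starts at $y_0=X_\eta-c\eta$, and is at least $-cs$. A layer $y\in(-c\eta',y_0)$ is present from time $t_y=\eta\vee(-y/c)$ until
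\[
\sigma_y=\inf\{s\geq\eta:X_s-cs<y\}\wedge\eta'\geq t_y .
\]
A change of variables shows that the random variable in \eqref{eq:step} equals
\begin{equation}\label{eq:layers}
e^{-\delta\eta'}\chi(0)+\int_{-c\eta'}^{y_0}\Big(e^{-\delta\sigma_y}\one_{\{\sigma_y<\eta'\}}+e^{-\delta\eta'}\chi'(y+c\eta')\one_{\{\sigma_y=\eta'\}}\Big)dy .
\end{equation}
On $\{t_y<\eta'\}$ put $Q^y_s=e^{-\delta s}u_s(y+cs)$ for $t_y\leq s<\eta'$, and $Q^y_{\eta'}=e^{-\delta\eta'}\chi'(y+c\eta')$. Since $u\geq1$, the integrand in \eqref{eq:layers} is at most $Q^y_{\sigma_y}$.

Let $t_y\leq s\leq\rho\leq\zeta$ be finite stopping times that are measurable with respect to $\cF_\eta\vee\cG_\infty$. On $\{s<\vartheta\}$ and given $\cF_s\vee\cG_\infty$, the variable $\vartheta-s$ is exponential with parameter $\lambda$. Integrating it out gives, on this event,
\begin{equation}\label{eq:Q}
\E[Q^y_{\rho\wedge\vartheta}\,|\,\cF_s]=e^{\lambda s}\big(\E[\hat G^y_\rho\,|\,\cF_s]-R^y_s\big)\leq Q^y_s ,
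\end{equation}
with equality for $\rho=\rho^y(s)$. So $Q^y$ is a nonnegative supermartingale on $[t_y,\eta']$. By optional sampling and Tonelli's theorem, the left side of \eqref{eq:step} is at most
\begin{multline*}
\E\Big[e^{-\delta\eta'}\chi(0)+\int_{-c\eta'}^{y_0}Q^y_{t_y}dy\,\Big|\,\cF_\eta\Big]\\
=e^{-\delta\eta}\int_0^{X_\eta}u_\eta(z)\,dz+\E\Big[e^{-\delta\zeta}H(0)\one_{\{\zeta<\vartheta\}}+\int_\eta^{\eta'}ce^{-\delta s}u_s(0)\,ds\,\Big|\,\cF_\eta\Big].
\end{multline*}
Here we used $g_\vartheta(0)=0$. Integrating out $\vartheta$ again and using \eqref{eq:W0}, we find that the last expectation is $e^{-\delta\eta}W_\eta(0)$. This proves \eqref{eq:step}.

Under the rule \eqref{eq:reflect} we have $\sigma_y=\inf\{s\geq\eta:y+cs>b_s\}\wedge\eta'$. The time $\rho_y=\rho^y(t_y)\wedge\vartheta$ is given by the same formula with a weak inequality. Hence $\rho_y\leq\sigma_y\leq\rho_{y'}$ for $y'<y$, and on each path $\sigma_y=\rho_y$ for all but countably many $y$. By right-continuity, $u_{\rho_y}(y+c\rho_y)=1$ if $\rho_y<\eta'$. The integrand in \eqref{eq:layers} thus equals $Q^y_{\rho_y}$ for almost every $y$, and the equality case of \eqref{eq:Q} applies.
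\end{proof}

Lemma \ref{lem:step} has three consequences, which hold for all $t$ at once by right-continuity.
\begin{itemize}
\item $T$ is monotone, because $\chi$ is monotone in $V$.
\item $(TV)_t(x)\leq x+c/\delta$. Indeed $\chi(x)\leq x+c/\delta$, so the random variable in \eqref{eq:step} is at most $e^{-\delta\eta}(X_\eta+c/\delta)$.
\item $T\tV\geq\tV$. To see this, use the barrier $\tilde b$, the strong Markov property and $M_{\phi_i}\tV\geq\tV$.
\end{itemize}

\subsection{The resulting strategy}

To iterate $T$ we must show that it preserves (C4). This is the key step.

\begin{proposition}\label{prop:invariance}
If $V$ is a field and $TV\geq V$, then $TV$ is a field.
\end{proposition}
\begin{proof}
Only (C4) remains to be shown. Fix $t\geq0$ and $x\in[0,\bar b]$, work on $\{Z_{i-1}\leq t<Z_i\}$, and write $\E_t$ for the expectation given $\cG_t$. Put
\[
y_0=x-ct,\qquad x_s=y_0+cs,\qquad\sigma=\rho^{y_0}(t).
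\]
Then $x_\sigma\leq\bar b$. Since $u_s$ is nonincreasing, no lower layer is stopped before $\sigma$. So for $y\leq y_0$ and $t_y=t\vee(-y/c)$,
\begin{equation}\label{eq:mart}
\E_t\big[\one_{\{t_y\leq\sigma\}}(\hat G^y_\sigma-\hat G^y_{t_y})\big]=0 .
\end{equation}
We follow the three terms of $\cA W=W(0)\bF+u*\bF-\mu u$ along the path $x_s$. Integration by parts in \eqref{eq:W0} gives
\[
e^{-rt}W_t(0)\bF(x)=\E_t\Big[e^{-r\sigma}W_\sigma(0)\bF(x_\sigma)+\int_t^\sigma ce^{-rs}\big(u_s(0)\bF+W_s(0)p\big)(x_s)\,ds\Big].
\]
Next we integrate \eqref{eq:mart} against $\bF(y_0-y)\,dy$. For the layers with $y<-ct$ we substitute $y=-cs$. This yields
\[
e^{-rt}(u_t*\bF)(x)=\E_t\Big[e^{-r\sigma}(u_\sigma*\bF)(x_\sigma)+\int_t^\sigma e^{-rs}\big(\lambda g_s'*\bF-cu_s(0)\bF\big)(x_s)\,ds\Big].
\]
Finally, \eqref{eq:mart} for $y=y_0$ reads
\[
e^{-rt}u_t(x)=\E_t\Big[e^{-r\sigma}u_\sigma(x_\sigma)+\int_t^\sigma e^{-rs}\lambda g_s'(x_s)\,ds\Big].
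\]
When the three identities are combined, the terms with $u_s(0)$ cancel. From $g_s'=V_s(0)p+V_s'*p$ we get $g_s'*\bF-\mu g_s'=(\cA V_s)*p-\mu V_s(0)p$. Therefore
\begin{multline*}
e^{-rt}\cA W_t(x)=\E_t\Big[e^{-r\sigma}\cA W_\sigma(x_\sigma)\\
+\int_t^\sigma e^{-rs}\Big(\big(cW_s(0)-\lambda\mu V_s(0)\big)p+\lambda(\cA V_s)*p\Big)(x_s)\,ds\Big].
\end{multline*}
The integrand is nonnegative, because $c\geq\lambda\mu$, $W_s\geq V_s$ and $V_s$ satisfies (C4). If $\sigma=\zeta$, then $W_\sigma=H\in\cC$ by Lemma \ref{lem:class}(ii). If $\sigma<\zeta$, then $W_\sigma$ is concave, dominates $\tV$ and has slope one at $x_\sigma$, so Lemma \ref{lem:tangent} and \eqref{eq:K1} apply. In both cases $\cA W_\sigma(x_\sigma)\geq0$.

Thus $\cA W_t(x)\geq0$ almost surely. Right-continuity in $t$ and continuity in $x$ extend this to all $t$ and $x$ simultaneously.
\end{proof}

\begin{proposition}\label{prop:fixed}
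There is a field $V$ with $TV=V$.
\end{proposition}
\begin{proof}
Put $V^0=\tV$ and $V^{n+1}=TV^n$. By Lemma \ref{lem:class}(iii), the inequality $T\tV\geq\tV$, the monotonicity of $T$ and Proposition \ref{prop:invariance}, this is an increasing sequence of fields. Its limit $V$ is a field because $\cC$ is closed, and $TV\geq V$ by monotonicity.

Conversely, fix $\eta$ and $x$ and take the dividend process that gives equality in \eqref{eq:step} for $V$. Insert it into \eqref{eq:step} for $V^n$. Monotone convergence gives $(TV)_\eta(x)\leq V_\eta(x)$. The optional section theorem and continuity in $x$ complete the proof.
\end{proof}

With this field we define
\begin{equation}\label{eq:levels}
a_i=\min\{x\geq0:V_{Z_i}'(x)\leq\phi_i\},\qquad b_t=\min\{x\geq0:V_t'(x)=1\}.
\end{equation}
These levels have the measurability required of a two-level strategy. They satisfy $a_i\leq b_{Z_i}$ and $b_t\leq\bar b$.

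\section{Verification theorem}

\begin{theorem}\label{thm:main}
Consider any market as in Section 1.2, and suppose that either
\begin{itemize}
\item[(A)] the claims are exponential, or
\item[(B)] the claims have a log-convex density, $c>\lambda\mu$, all prices are at most $\bar\phi$, and $K(\bar\phi)\geq m(\bar b)$ with $\bar b$ from \eqref{eq:bbar}.
\end{itemize}
Then the value function is concave, and a two-level strategy with bounded levels and $a_i\leq b_{Z_i}$ is optimal.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:degenerate} we may assume $c\geq r\mu$ in case (A). Let $V$ be the field from Proposition \ref{prop:fixed}. Put $v=V_0$ if $Z_1>0$, and $v=M_{\phi_1}V_0$ if $Z_1=0$. Let $\eta_0=0$ and let $\eta_1<\eta_2<\dots$ be the positive event times, which tend to infinity. For an admissible strategy set
\[
\Pi_k=\int_{[0,\eta_k\wedge\tau)}e^{-\delta t}dL_t-\sum_{Z_i\leq\eta_k,\,Z_i<\tau}e^{-\delta Z_i}\phi_if_i+e^{-\delta\eta_k}V_{\eta_k}(X_{\eta_k})\one_{\{\eta_k<\tau\}} .
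\]
A claim size is independent of the strict past and of $\cG_\infty$. Hence at a claim time $\eta_{k+1}$, the variable $V_{\eta_{k+1}}(X_{\eta_{k+1}})$, taken as zero at ruin, has conditional mean $\cI V_{\eta_{k+1}}(X_{\eta_{k+1}-})$. At the arrival of an investor,
\begin{equation}\label{eq:fund}
V_{Z_i}(X_{Z_i})-\phi_if_i\leq M_{\phi_i}V_{Z_i}(X_{Z_i-}).
\end{equation}
Lemma \ref{lem:step} and $TV=V$ now give $\E\Pi_{k+1}\leq\E\Pi_k\leq v(x)$. We drop the last term of $\Pi_k$, which is nonnegative, and apply monotone convergence to the other two. This gives $J(x;L,f)\leq v(x)$.

For the levels \eqref{eq:levels}, equality holds in \eqref{eq:step} and, by Lemma \ref{lem:class}(ii), in \eqref{eq:fund}. The strategy is admissible, since $\phi_if_i\leq V_{Z_i}(a_i)\leq\bar b+c/\delta$ and $\E\sum_ie^{-\delta Z_i}<\infty$. Its surplus never exceeds $x\vee\bar b$, so the last term of $\Pi_k$ tends to zero in mean. The strategy therefore earns $v(x)$.
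\end{proof}

\begin{corollary}\label{cor:suff}
Let the claims have a log-convex density, let $c>\lambda\mu$ and fix $\bar\phi\geq1$. A two-level strategy is optimal in every market with prices at most $\bar\phi$ in each of the following cases:
\begin{itemize}
\item[(i)] $K(\bar\phi)\geq m^*$;
\item[(ii)] $m(x)=O(x)$ as $x\to\infty$, and $\delta\leq\delta_0$, where $\delta_0>0$ depends only on $F,c,\lambda$ and $\bar\phi$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is immediate. For (ii), the mean value theorem gives a point $x\in[y,2y]$ with $|\psi'(x)|\leq\psi(y)/y$. Taking $y=\varepsilon/\delta$ in \eqref{eq:bbar} shows that $\limsup_{\delta\to0}\delta\bar b\leq2\varepsilon c/\gamma$ for every $\varepsilon>0$. Hence $\delta m(\bar b)\to0$. By Lemma \ref{lem:K}, condition (B) holds for small $\delta$.
\end{proof}

Part (ii) covers the Pareto tails $\bF(x)=(1+x/\theta)^{-\alpha}$ with $\alpha>1$ and Weibull distributions with shape below one. Finite mixtures of exponentials and gamma distributions with shape below one have $m^*<\infty$, so both parts apply to them.

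\section{Failure for non-exponential claims}

In this section $F$ is any claim distribution with finite variance, possibly with atoms. All investors charge the same price $\phi>1$. We write
\[
K=K(\phi),\qquad\ell(x)=x+K,\qquad D(x)=\ell(x)-\tV(x)/\phi .
\]
The function $D$ is continuous, has infimum zero and tends to infinity. It therefore has a zero $z$, and $M_\phi\tV\leq\phi\ell$ with equality on $[0,z]$.

\subsection{A market with two investors}

Let $\rho,\varepsilon>0$ with $\rho\varepsilon<1$. The first investor arrives at time zero. The second arrives at time $\varepsilon$ with probability $1-\rho\varepsilon$ and otherwise never, and the outcome is revealed at time $\varepsilon$. There are no further investors.

\begin{lemma}\label{lem:criterion}
Let $0\leq x_0<x_1$ and $\kappa=\gamma+\lambda\pi(x_1)$. Suppose that $\gamma>0$, that $D>0$ on $[0,x_1]$, and that
\begin{equation}\label{eq:criterion}
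\lambda\big(\pi(x_0)-K\bF(x_0)\big)>\kappa\Big(2+\frac{x_0+K}{D(x_1)}\Big).
\end{equation}
Then for some $\rho$ and all small $\varepsilon$, no two-level strategy is optimal in this market.
\end{lemma}
\begin{proof}
We have $z>x_1$. Choose $\rho$ such that
\begin{equation}\label{eq:rho}
\rho D(x_1)>\kappa,\qquad\lambda\big(\pi(x_0)-K\bF(x_0)\big)-\rho\ell(x_0)>2\kappa .
\end{equation}
Let $V^+$ be the value function once the first investor has left, and put $\Delta=(V^+/\phi-\ell)/\varepsilon$. Raising the surplus from $x$ to $y$ at time zero is worth $\phi(\ell(x)+\varepsilon\Delta(y))$. An optimal $y$ must therefore maximize $\Delta$ on $[x,\infty)$.

By \eqref{eq:gen}, the generator maps $\ell$ to $q=\bar q-\lambda K\bF$, where $\bar q=\gamma+\lambda\pi-\delta\ell$. Just before time $\varepsilon$ the value is $(1-\rho\varepsilon)M_\phi\tV+\rho\varepsilon\tV$. This is at most $\phi(\ell-\rho\varepsilon D)$, with equality on $[0,z]$. Dynamic programming and Dynkin's formula for $\ell$ give
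\begin{multline}\label{eq:Delta}
\varepsilon\Delta(x)\leq\sup_L\E\Big[\int_0^{\varepsilon\wedge\tau}e^{-\delta t}q(X_t)\,dt-\Big(1-\frac1\phi\Big)\int_{[0,\varepsilon\wedge\tau)}e^{-\delta t}dL_t\\
-\rho\varepsilon e^{-\delta\varepsilon}D(X_{\varepsilon-})\one_{\{\varepsilon<\tau\}}\Big].
\end{multline}
If $x+c\varepsilon\leq z$, then $\varepsilon\Delta(x)$ is also at least the expectation for $L=0$. Since $q$ is right-continuous and locally bounded, and $D\leq\ell$,
\begin{equation}\label{eq:lower}
\liminf_{\varepsilon\to0}\Delta(x_0)\geq q(x_0)-\rho\ell(x_0).
\end{equation}

For an upper bound, note that $\bar q$ is nonincreasing, $r$-Lipschitz and at most $c$. If no claim occurs in $[0,\varepsilon]$, then
\[
q(X_t)\leq\bar q(x)+rL_\varepsilon\quad(t<\varepsilon),\qquad D(X_{\varepsilon-})\geq D(x+c\varepsilon)-L_\varepsilon .
\]
The resulting coefficient of $L_\varepsilon$ in \eqref{eq:Delta} is at most $(r+\rho)\varepsilon-(1-1/\phi)e^{-\delta\varepsilon}$, which is negative for small $\varepsilon$. If a claim occurs, the random variable in \eqref{eq:Delta} is at most $c\varepsilon$. So for small $\varepsilon$ and all $x\geq0$,
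\begin{equation}\label{eq:upper}
\Delta(x)\leq e^{-\lambda\varepsilon}\,\frac{1-e^{-\delta\varepsilon}}{\delta\varepsilon}\,\bar q(x)-\rho e^{-r\varepsilon}D(x+c\varepsilon)+c\lambda\varepsilon .
\end{equation}

Since $V^+\geq\tV$, we have $\Delta(z)\geq0$. Letting $\varepsilon\to0$ in \eqref{eq:upper} gives $\bar q(z)\geq0$, and hence $\delta\ell(x_0)\leq\delta\ell(z)\leq\kappa$. By \eqref{eq:rho}, the right side of \eqref{eq:lower} then exceeds $\kappa$. On the other hand $\bar q\leq\kappa$ on $[x_1,\infty)$. For small $\varepsilon$ we conclude that
\[
\Delta(x_0)>\sup_{x\geq x_1}\Delta(x),\qquad\Delta(x_1)<0\leq\Delta(z).
\]
The first inequality shows that a level $a_1\geq x_1$ is not optimal from $x_0$. The second shows that a level $a_1<x_1$ is not optimal from $x_1$.
\end{proof}

In this market the company with surplus $x_0$ chooses to stay below $x_1$, while the richer company at $x_1$ raises capital.

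\subsection{The case of a small safety loading}

To satisfy \eqref{eq:criterion} we let $\gamma$ tend to zero and keep $K$ fixed. The next lemma bounds $D$ from below in this limit.

\begin{lemma}\label{lem:small}
There is a continuous function $\Gamma\geq0$, depending only on $F$ and $\phi$, with the following properties.
\begin{itemize}
\item[(i)] $\Gamma(x)=o(x)$ as $x\to\infty$.
\item[(ii)] If $F$ is not exponential and $\E Y_1^3<\infty$, then $\sup\Gamma<m^*$.
\item[(iii)] Let $K,x_1,\varepsilon>0$. For all small $\gamma>0$ there is a $\delta>0$ such that $K(\phi)=K$ and $D\geq K-\Gamma-\varepsilon$ on $[0,x_1]$.
\end{itemize}
\end{lemma}
\begin{proof}
All derivatives in this proof are right derivatives. Let $U$, with $U(0)=1$, be the renewal function of the probability density $\bF/\mu$. This density has finite mean $\mu_I=\E Y_1^2/(2\mu)$. The renewal equation $U=1+U*\bF/\mu$ gives
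\[
\mu U'(x)=\int_{[0,x]}\bF(x-y)\,dU(y),\qquad\cA U=0,\qquad\cA\Big(\int_0^{\cdot}U\Big)=-\mu .
\]
By the key renewal theorem \cite[Ch.~V]{As}, $U'(x)\to1/\mu_I$. As $\bF$ is positive near zero, $U'$ is locally bounded away from zero. Hence $u_*=\inf U'>0$. By Wald's identity, $\Lambda(x)=\mu_IU(x)-x\geq0$ is the expected overshoot of the renewal process over $x$. It satisfies $\Lambda(x)=o(x)$.

Choose $x_2$ such that $\phi\mu_IU'\geq1$ on $[x_2,\infty)$, and define
\[
\bar v(x)=\begin{cases}x+m^*+(\phi-1)\mu_IU(x),&\text{if }m^*<\infty,\\
\phi\mu_IU(x)+U(x\wedge x_2)/u_*,&\text{if }m^*=\infty.\end{cases}
\]
In both cases $\bar v(x)\geq\phi x$, $\bar v'\geq1$ and $\cA\bar v\geq0$ everywhere. In the first case $\cA\bar v=m^*\bF-\pi$. Put $\Gamma(x)=\bar v(x)/\phi-x$. Then (i) holds.

(ii) Suppose first that $m^*=\infty$. The finite third moment makes $\Lambda$ bounded, by the key renewal theorem, and so $\Gamma$ is bounded.

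If $m^*<\infty$, then $\Gamma=m^*/\phi+(1-1/\phi)\Lambda$. Conditioning on the last renewal in $[0,x]$ gives
\[
m^*-\Lambda(x)=\int_{[0,x]}k(x-y)\,dU(y)\geq k(x)+u_*\int_0^xk(y)\,dy,\qquad k(x)=\frac1\mu\int_x^\infty(m^*\bF-\pi).
\]
The function $k$ is continuous and nonnegative. If $k(0)=0$, then $\pi'=-\pi/m^*$ almost everywhere, and $F$ is exponential. So $k(0)>0$, the lower bound above is bounded away from zero, and $\sup\Lambda<m^*$.

(iii) For each $\gamma>0$, Lemma \ref{lem:K} provides a $\delta$ with $K(\phi)=K$. For $y>x_1$ put
\[
v_1(x)=\frac{U(y)}{\mu u_*}\,U(x)-\frac1\mu\int_0^xU .
\]
On $[0,y]$ this function is positive and nondecreasing, and $\cA v_1=1$. Choose first $y$ large and then $\beta>0$ small, so that
\[
v=\bar v+\phi K\,U/U(y)+\beta v_1
\]
is at most $\bar v+\varepsilon$ on $[0,x_1]$. On $[0,y]$ the derivative $v'$ is bounded and at least one, and $\cA v\geq\beta$. By \eqref{eq:gen}, $cv'-rv+\lambda\cI v\leq0$ on $[0,y]$ for all small $\gamma$, whatever $\delta$ is. Moreover $v(y)\geq\phi(y+K)\geq\tV(y)$.

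The classical surplus has no upward jumps. Dynkin's formula up to the time it reaches $y$ or is ruined, together with dynamic programming, therefore gives $\tV\leq v$ on $[0,y]$. This proves (iii).
\end{proof}

\begin{theorem}\label{thm:converse}
Let $F$ be a non-exponential claim distribution with finite variance. Let $\lambda>0$, $\phi>1$ and $K_0<m^*$. Then there are $c>\lambda\mu$ and $\delta>0$ with $K(\phi)\geq K_0$, and a market with at most two investors, both charging $\phi$, in which no two-level strategy is optimal.
\end{theorem}
\begin{proof}
Suppose first that $\E Y_1^3<\infty$. By Lemma \ref{lem:small}(ii) we can choose $K$ with $K_0\vee\sup\Gamma<K<m^*$, and then $x_0$ with $m(x_0)>K$. Put $d=(K-\sup\Gamma)/2$ and take $x_1>x_0$ so large that
\[
\pi(x_0)-K\bF(x_0)>\pi(x_1)\big(2+(x_0+K)/d\big).
\]
For small $\gamma$, Lemma \ref{lem:small}(iii) gives $D\geq d$ on $[0,x_1]$, and \eqref{eq:criterion} holds. Lemma \ref{lem:criterion} then yields the market.

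Now let $\E Y_1^3=\infty$, so that $\int_0^\infty x\pi(x)\,dx=\infty$. Then $x^3\pi(x)$ is not eventually nonincreasing, so there are arbitrarily large $y$ with $m(y)\geq y/3$. Finite variance implies $x\pi(x)\to0$. For such a $y$, the function $x\pi(x)$ thus has a maximizer $x_0$ on $[y,\infty)$. If $x_0>y$, its left derivative at $x_0$ is nonnegative, which gives $m(x_0)\geq x_0$. In either case $m(x_0)\geq x_0/3$.

Put $K=x_0/6$ and $x_1=33x_0$. Then
\[
\pi(x_0)-K\bF(x_0)\geq\pi(x_0)/2,\qquad\pi(x_1)\leq\pi(x_0)/33 .
\]
By Lemma \ref{lem:small}(i), we can take $y$ so large that $K\geq K_0$ and $\max_{[0,x_1]}\Gamma<K/2$. For small $\gamma$ we then have $D\geq K/2$ on $[0,x_1]$, so the last factor in \eqref{eq:criterion} is at most $16$. As $16/33<1/2$, Lemma \ref{lem:criterion} applies for small $\gamma$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:converse} together give the characterization.

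\begin{corollary}
Fix $\lambda>0$, $\phi>1$ and a claim distribution $F$ with finite variance. A two-level strategy is optimal for all $c>\lambda\mu$, all $\delta>0$ and all markets with constant price $\phi$ if and only if $F$ is exponential.
\end{corollary}

\begin{remark}
For a non-exponential log-convex density with finite variance and $\bar\phi>1$, Theorem \ref{thm:converse} shows that $m^*$ in Corollary \ref{cor:suff}(i) cannot be replaced by any smaller constant. We do not know whether the converse extends to $\phi=1$ or to infinite variance.
\end{remark}

\section{Illustration: a scheduled funding round}

In the numerical example of \cite{ST}, Poisson funding keeps the barrier at or below the classical level $\tilde b$. A funding date that is known in advance can have the opposite effect, because it rewards survival until that date.

\begin{proposition}
Let the claims be exponential with $\tilde b>0$, and let $1\leq\phi<\tV'(0)$. Suppose that a single investor arrives at a deterministic time $t_0$ and charges $\phi$. If $t_0$ is large enough, the optimal barrier \eqref{eq:levels} satisfies $b_t>\tilde b$ for some $t<t_0$.
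\end{proposition}
\begin{proof}
For exponential claims $\mu(\cI v)'=v-\cI v$. Combined with \eqref{eq:classical} and the classical smooth fit $\tV''(\tilde b)=0$, this gives $\delta\tV(\tilde b)=c-r\mu$. In particular $c>r\mu$. The field $V$ is deterministic, and $V_t$ is the value function of the problem started at time $t$. Put $d_t=V_t(\tilde b)-\tV(\tilde b)$ and $t_1=t_0-1$.

The number $d_{t_1}$ does not depend on $t_0$. It is positive, because under the barrier $\tilde b$ the surplus one time unit later lies, with positive probability, in the interval where $M_\phi\tV>\tV$.

Suppose that $b_t\leq\tilde b$ for all $t<t_0$. A layer at height $\tilde b$ is then stopped at once, so $\lambda g_t'(\tilde b)\leq r$. Equivalently, $\lambda g_t(\tilde b)\geq\lambda V_t(\tilde b)-r\mu$. Holding the surplus at $\tilde b$ until $t_1$ or the next claim shows that
\[
d_t\geq\int_t^{t_1}\lambda e^{-r(s-t)}d_s\,ds+e^{-r(t_1-t)}d_{t_1},\qquad t\leq t_1 .
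\]
Iterating this inequality gives $d_0\geq e^{-\delta t_1}d_{t_1}$.

On the other hand, the investor adds at most $\sup(M_\phi\tV-\tV)\leq c/\delta$, and only if the company survives until $t_0$. Under the optimal strategy every earlier claim larger than $\tilde b$ causes ruin. Hence $d_0\leq(c/\delta)e^{-(\delta+\lambda\bF(\tilde b))t_0}$. The two bounds contradict each other for large $t_0$.
\end{proof}

\end{document}
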